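\documentclass[]{article}

\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\par\noindent\underline{Proof}:\ }{\hfill$\square$\par\medskip}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{{\itshape Minimax rates for testing means with undefined labels\\ and inexact mixing-weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether a Gaussian component has the same mean in two samples of size $n$ drawn from mixtures with varying mixing-weights. The variances are unknown and the weights are known up to an error $\eta$. Let $\lambda$ be the smallest eigenvalue of the normalized Gram matrices of the weights, and assume that $n\lambda$ is large and $\eta/\sqrt\lambda$ is small. For two Gaussian components with average weight $1/2$, we find the minimax separation rate in $(n,\lambda,\eta)$ up to constants. It has four regimes, and in the last one it does not depend on $\lambda$. For a fixed number $K$ of Gaussian components and $\lambda$ bounded away from zero, the rate is $n^{-1/2}+\eta^{1-1/(2K)}n^{-1/(4K)}$. It becomes $n^{-1/2}+\eta$ if the nuisance components are arbitrary. A single test, valid at finite $n$, attains these last two rates.
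\end{abstract}

\noindent {\it Keywords}: Hypothesis testing, minimax lower bounds, missing labels, misspecified weights, mixture-models.\\

\noindent {\it AMS Subject Classification}: 62F03, 62C20, 62F35.

\section{Introduction}

Suppose that we want to compare the mean of a subpopulation in two samples. The label of each observation is missing, but the probability of each label is available. Autin and Pouet \cite{AP} model such data by mixtures with varying mixing-weights. Their Mixing test inverts the matrix of weights and has the right asymptotic level. In Gaussian simulations it loses moderately against Welch's test run on the true labels, and they relate this loss to the smallest eigenvalue $\lambda$ of the Gram matrices of the weights.

In practice the weights come from an expert or from another survey. The conclusion of \cite{AP} raises the question of errors in the weights, and reports preliminary simulations in which moderate errors matter little. We determine how much such errors cost the best possible test.

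Let $\eta$ be the size of the errors. The Mixing test can lose its level entirely when $\eta\sqrt n\to\infty$, and under moment assumptions no test detects differences of smaller order than $\eta$. In the Gaussian setting one can do better, because the data carry information on the weights. Assume that $n\lambda$ is large and $\eta/\sqrt\lambda$ is small. For two Gaussian components with average weight $1/2$, as in the simulations of \cite{AP}, the smallest detectable standardized difference of means is given in Table \ref{tab}.

\begin{table}[h]
\caption{\label{tab}Minimax separation rate for two Gaussian components and balanced weights, under condition (\ref{cond})}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}\hline
Size of the errors & Rate, up to constants\\ \hline\hline
$\eta\sqrt n\le\lambda^{-1/6}$ & $\lambda^{-1/2}\,n^{-1/2}$\\
$\lambda^{-1/6}\le\eta\sqrt n\le\lambda^{-3/2}$ & $\lambda^{-3/8}\,\eta^{3/4}\,n^{-1/8}$\\
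$\lambda^{-3/2}\le\eta\sqrt n\le\lambda^{-6}$ & $\lambda^{-1/2}\,\eta^{2/3}\,n^{-1/6}$\\
$\lambda^{-6}\le\eta\sqrt n$ & $\eta^{3/4}\,n^{-1/8}$\\ \hline
\end{tabular}
\end{table}

We also treat any fixed number $K$ of Gaussian components. When $\lambda$ is bounded away from zero, the rate is $n^{-1/2}+\eta^{1-1/(2K)}n^{-1/(4K)}$. We show how it improves to $n^{-1/2}$ as the component under test moves away from the others. No bound on the means or on the variances is assumed.

The theory of varying mixtures that we know takes the weights as exact. This is the case for the minimax tests on densities of \cite{AP0}, the tests on moments of Doronin and Maiboroda \cite{DM} and the efficient estimators of Ma and Wang \cite{MW}. Katz-Samuels, Blanchard and Scott \cite{KBS} allow unknown weights, under irreducibility conditions on the components. For a single Gaussian mixture with unknown weights, Hardt and Price \cite{HP} obtain the rate $n^{-1/12}$ for the means of two components with unequal variances. See \cite{HK,WY} for location mixtures, and the recent preprints \cite{R1,R2} for location-scale mixtures. A single mixture has no counterpart of $\eta$ or $\lambda$, whose interplay with $n$ is our subject.

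We borrow several tools from this literature. Kalai, Moitra and Valiant \cite{KMV,MV} control moments by counting the zeros of a combination of Gaussian densities. Heinrich and Kahn \cite{HK} group components scale by scale. Lower bounds by moment matching appear in \cite{HP,WY}.

Section \ref{two} sets up the problem. Section \ref{three} describes the tests and bounds their separation rates. Section \ref{four} gives the lower bounds, and Section \ref{five} concludes. The technical lemmas and propositions are proved in the appendix.

\section{Model description and hypothesis testing problem}\label{two}

\subsection{Mixture-models with inexact mixing-weights}

Fix $K\ge2$. We observe independent real variables
$$X_i\sim\sum_{k=1}^K w_k(i)P_k,\qquad Y_i\sim\sum_{k=1}^K w'_k(i)P'_k,\qquad 1\le i\le n.$$
The components $P_k,P'_k$ and the probability vectors $w(i),w'(i)$ are unknown. We are given probability vectors $\omega(i),\omega'(i)$ and a number $\eta\ge0$ such that
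\begin{equation}\label{err}
\frac1n\sum_{i=1}^n|w(i)-\omega(i)|_1^2\le\eta^2,\qquad \frac1n\sum_{i=1}^n|w'(i)-\omega'(i)|_1^2\le\eta^2,
\end{equation}
where $|\cdot|_1$ is the $\ell^1$ norm. The model of \cite{AP} has $K=2$ and $\eta=0$.

Let $\Omega_X$ and $\Omega_Y$ be the matrices with rows $\omega(i)$ and $\omega'(i)$. Let $\lambda$ be the smallest of all the eigenvalues of $n^{-1}\,{}^t\Omega_X\Omega_X$ and $n^{-1}\,{}^t\Omega_Y\Omega_Y$. We assume $\lambda>0$. We also put
$$\Lambda=\min\Big\{\frac1n\sum_i\omega_1(i)^2,\ \frac1n\sum_i\omega'_1(i)^2\Big\}\in[\lambda,1].$$

\begin{definition}
The weights are called balanced if $K=2$ and $\sum_i\omega_1(i)=\sum_i\omega'_1(i)=n/2$.
\end{definition}

\subsection{Examples}\label{ex}

For balanced weights write $\omega_1(i)=\frac12+\xi_i$. The eigenvalues of $n^{-1}\,{}^t\Omega_X\Omega_X$ are $\frac12$ and $\frac2n\sum_i\xi_i^2\le\frac12$. In the simulations of \cite{AP}, half of the rows equal $(p,1-p)$ and the others equal $(1-p,p)$. These weights are balanced, with smallest eigenvalue $2(p-\frac12)^2$.

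A small $\lambda$ may also come from a rare label. Suppose that in both samples half of the rows equal $(p,1-p)$ and the others equal $(0,1)$. The normalized Gram matrix has determinant $p^2/4$ and trace at most $1$, so $\lambda\le\Lambda=p^2/2\le2\lambda$.

\subsection{Hypothesis testing problem}

The components under test are $P_1=\N(m_1,\sigma_1^2)$ and $P'_1=\N(m'_1,\sigma_1'^2)$. All Gaussian laws are nondegenerate. The hypotheses are
$$\mathcal H_0:\ m_1=m'_1,\qquad\qquad \mathcal H_1(\rho):\ |m_1-m'_1|>\rho\,(\sigma_1+\sigma'_1).$$
We consider the following classes of models. In each of them the true weights range over (\ref{err}).
\begin{itemize}
\item[-] In $\mathcal A$, the other components are arbitrary.
\item[-] In $\mathcal G$, all components are Gaussian, with arbitrary means and variances.
\item[-] For $D\in[0,1]$, $\mathcal G(D)$ is the part of $\mathcal G$ where, with $P_k=\N(m_k,\sigma_k^2)$,
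\begin{equation}\label{sep}
\max\big\{|m_k-m_1|,\ |\sigma_k^2-\sigma_1^2|^{1/2}\big\}\ge D\sigma_1\quad\hbox{for all }k\ge2,
\end{equation}
and likewise in the second sample. Thus $\mathcal G(0)=\mathcal G$.
\end{itemize}

\begin{definition}
Fix $r\in(0,\frac12)$ and a class $\mathcal M$. If a test $\Delta$ has type I error at most $r$ on $\mathcal M$, its separation rate $\rho(\Delta,\mathcal M)$ is the infimum of the $\rho$ such that its type II error is at most $r$ on all the models of $\mathcal M$ satisfying $\mathcal H_1(\rho)$. The minimax separation rate $\rho^*(\mathcal M)$ is the infimum of $\rho(\Delta,\mathcal M)$ over these tests.
\end{definition}

Positive constants $c,C,c_0,\dots$ depend only on $K$ and $r$, and $c,C$ may change from line to line. We work under the condition
\begin{equation}\label{cond}
n\lambda\ge1/c_0\qquad\hbox{and}\qquad\eta\le c_0\sqrt\lambda,
\end{equation}
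where $c_0\le\frac1{10}$ is a small enough constant.

\begin{rem}
The order $\sqrt\lambda$ in (\ref{cond}) cannot be improved in general. For balanced weights, exchanging the two columns in the sample that attains $\lambda$ is an error of size $\sqrt{8\lambda}$, and it has the same effect as exchanging the two components. Hence $\rho^*(\mathcal G)=\infty$ when $\eta\ge\sqrt{8\lambda}$.
\end{rem}

With $x=\eta\sqrt n$, the rates of interest are
\begin{align*}
\psi_n(D)&=n^{-1/2}\min\big\{(1+x)^{1-1/(2K)},\ D^{1-2K}\big\},\\
\varphi_n&=n^{-1/2}\Big(\lambda^{-1/2}+x^{3/4}+\min\big\{\lambda^{-3/8}x^{3/4},\ \lambda^{-1/2}x^{2/3}\big\}\Big).
\end{align*}
Here $0^{1-2K}=\infty$, so $\psi_n(0)$ is of order $n^{-1/2}+\eta^{1-1/(2K)}n^{-1/(4K)}$. Table \ref{tab} lists the dominant term of $\varphi_n$.

\section{Description of testing procedures}\label{three}

We define each object for the first sample. The second sample is treated in the same way.

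\subsection{Mixing test: $\Delta_m$}

Let $a_l(i)$ be the entries of $n\Omega_X({}^t\Omega_X\Omega_X)^{-1}$. They satisfy
$$\frac1n\sum_ia_l(i)\omega_k(i)={\bf 1}\{k=l\},\qquad\frac1n\sum_ia_l(i)^2\le\frac1\lambda.$$
The Mixing test of \cite{AP} studentizes $\hat m_1-\hat m'_1$, where $\hat m_1=\frac1n\sum_ia_1(i)X_i$.

To see the effect of errors, take $K=2$, $\lambda$ bounded away from zero and fixed Gaussian components with $m_1=m'_1\ne m_2$. In the first sample only, move a fraction $\eta/2$ of each $\omega_1(i)$ to label $2$. Then $\hat m_1-\hat m'_1$ has mean $\eta(m_2-m_1)/2$. Its variance is $O(1/n)$ and its estimated variance is $O_P(1/n)$. So the type I error of $\Delta_m$ tends to $1$ when $\eta\sqrt n\to\infty$.

We apply the same inversion to whole distributions. For Borel sets $U$ put
$$\hat P_l(U)=\frac1n\sum_ia_l(i){\bf 1}\{X_i\in U\}\quad(1\le l\le K),\qquad\hat P_0(U)=\frac1n\sum_i{\bf 1}\{X_i\in U\}.$$
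For a signed measure $\nu$ let $\|\nu\|=\sup_y|\nu((-\infty,y])|$. Set
$$\kappa=4+\sqrt{\tfrac12\log\tfrac{2K+2}{r}},\qquad\delta_0=\frac{\kappa}{\sqrt n},\qquad\delta=\frac{\delta_0}{\sqrt\lambda},\qquad\eps=\frac{\eta}{\sqrt\lambda}.$$
We have $\mathbb E\hat P_l=\sum_kM_{lk}P_k$ for $l\ge1$, where $M_{lk}=\frac1n\sum_ia_l(i)w_k(i)$. The rows of $M$ sum to $1$. By (\ref{err}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{M}
\hbox{every row of }M-\mathrm{Id}\hbox{ has }\ell^1\hbox{ norm at most }\eps.
\end{equation}
Let $\mathcal E$ be the event on which, in both samples,
$$\|\hat P_0-\mathbb E\hat P_0\|<\delta_0\qquad\hbox{and}\qquad\|\hat P_l-\mathbb E\hat P_l\|<\delta\quad(1\le l\le K).$$
Lemma \ref{dev} gives $\mathbb P(\mathcal E)\ge1-r$ for every model.

\subsection{Refitted test: $\Delta_f$}

This test looks for a small correction of $\hat P_1$ that makes it close to a Gaussian law. Let $e_1=(1,0,\dots,0)$. Let $\mathcal C_X$ be the set of all $m$ for which there are $\sigma>0$ and $b\in\mathbb R^K$ with
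$$|b-e_1|_1\le2\eps,\qquad\Big\|\sum_{l=1}^Kb_l\hat P_l-\N(m,\sigma^2)\Big\|<2\delta.$$
The Refitted test is $\Delta_f={\bf 1}\{\mathcal C_X\cap\mathcal C_Y=\emptyset\}$. It does not depend on $D$. It is measurable, because the strict inequalities can be checked on a countable dense set of parameters.

\begin{thm}\label{upK}
If $\eta\le\sqrt\lambda/10$, then $\Delta_f$ has type I error at most $r$ on $\mathcal A$, for every $n$. Under (\ref{cond}), for every $D\in[0,1]$,
$$\rho(\Delta_f,\mathcal A)\le C\lambda^{-1/2}(n^{-1/2}+\eta),\qquad\rho(\Delta_f,\mathcal G(D))\le C\lambda^{-1/2}\psi_n(D).$$
\end{thm}

\begin{pf}
We work on $\mathcal E$. By (\ref{M}), the first row $b$ of $M^{-1}$ satisfies $|b-e_1|_1\le\eps/(1-\eps)\le2\eps$. Also $\sum_lb_l\mathbb E\hat P_l=P_1$ and $|b|_1\le2$. Hence $m_1\in\mathcal C_X$, and likewise $m'_1\in\mathcal C_Y$. This proves the first claim.

To bound the separation rate by $\rho$, it is enough to show that every $m\in\mathcal C_X$ satisfies $|m-m_1|\le\rho\sigma_1$. Take such an $m$, with its $\sigma$ and $b$, and put $g=bM$. Then
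\begin{equation}\label{near}
|g-e_1|_1\le4\eps,\qquad\Big\|\N(m,\sigma^2)-\sum_kg_kP_k\Big\|\le4\delta.
\end{equation}
In particular $\|\N(m,\sigma^2)-P_1\|\le4\delta+4\eps$, which is at most $\frac14$ for small $c_0$. Comparing the two distribution functions at $m$ gives $|m-m_1|\le C\sigma_1(\delta+\eps)$. This is the bound on $\mathcal A$.

For $\mathcal G(D)$, put
\begin{equation}\label{hstar}
h_*=(1+\eta\sqrt n)^{-1/(2K)},\qquad\hbox{so that}\qquad\psi_n(D)=n^{-1/2}\max(D,h_*)^{1-2K}.
\end{equation}
The number $\delta h_*^{-2K}=\kappa((n\lambda)^{-1/2}+\eps)$ lies between $\eps$ and $2\kappa$. Let $c_1$ be the constant of Proposition \ref{stab}. Choose $L\ge1$ with $8\kappa\le c_1L^{2K}$, and set $h=\max\{D,\min(1,Lh_*)\}$. For small $c_0$ we have $4\delta\le c_1$, and therefore $4\delta\le c_1h^{2K}$. Proposition \ref{stab} and (\ref{near}) give
$$|m-m_1|\le C\sigma_1\big(\delta h^{1-2K}+\eps h\,{\bf 1}\{h>D\}\big).$$
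If $h>D$, then $h\le Lh_*$ and $\eps\le L^{2K}\delta h^{-2K}$, so the first term dominates up to a constant. Since $h\ge\max(D,h_*)$, the result follows.
\end{pf}

\subsection{Balanced test: $\Delta_b$}

For balanced weights, $a_1(i)$ and $a_2(i)$ equal $1\pm n\xi_i/(2\sum_j\xi_j^2)$. Thus $\hat P_0=(\hat P_1+\hat P_2)/2$. This average has accuracy $\delta_0$, which is much better than $\delta$ when $\lambda$ is small. The next test uses this fact.

Let $\mathcal C^*_X$ be the set of the means of the Gaussian laws $P^*$ for which one can find a Gaussian law $Q^*$ and a $2\times2$ matrix $B$ such that:
\begin{itemize}
\item[-] the rows of $B$ sum to $1$, and those of $B-\mathrm{Id}$ have $\ell^1$ norm at most $\eps$;
\item[-] $\pi^*=(B_{11}+B_{21})/2$ satisfies $|\pi^*-\frac12|\le\eta$;
\item[-] $\|\hat P_l-B_{l1}P^*-B_{l2}Q^*\|<\delta$ for $l=1,2$;
\item[-] $\|\hat P_0-\pi^*P^*-(1-\pi^*)Q^*\|<\delta_0$.
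\end{itemize}
The Balanced test is $\Delta_b={\bf 1}\{\mathcal C^*_X\cap\mathcal C^*_Y=\emptyset\}$. It is measurable for the same reason as $\Delta_f$.

\begin{thm}\label{upB}
For balanced weights, $\Delta_b$ has type I error at most $r$ on $\mathcal G$. Under (\ref{cond}), $\rho(\Delta_b,\mathcal G)\le C\varphi_n$.
\end{thm}

\begin{pf}
We work on $\mathcal E$. The number $\pi=(M_{11}+M_{21})/2=\frac1n\sum_iw_1(i)$ is within $\eta$ of $\frac12$. So $(P_1,P_2,M)$ meets the four requirements and $m_1\in\mathcal C^*_X$. This gives the level.

Let $(P^*,Q^*,B)$ be any triple meeting them. The rows of $B^{-1}$ have $\ell^1$ norm at most $2$, and those of $B^{-1}M$ sum to $1$. Hence
$$B^{-1}M=\begin{pmatrix}1+\alpha&-\alpha\\-\beta&1+\beta\end{pmatrix},\qquad|\alpha|,|\beta|\le2\eps.$$
Multiplying on the left by $(\frac12,\frac12)B$ gives $\pi=\pi^*(1+\alpha)-(1-\pi^*)\beta$. Write $L_w=wP_1+(1-w)P_2$. Each coordinate of $B\,{}^t(P^*,Q^*)-M\,{}^t(P_1,P_2)$ has norm at most $2\delta$. Applying $B^{-1}$, and using the last requirement, we get
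\begin{equation}\label{three-ineq}
\begin{gathered}
\|P^*-L_{1+\alpha}\|\le4\delta,\qquad\|Q^*-L_{-\beta}\|\le4\delta,\\
\|\pi^*P^*+(1-\pi^*)Q^*-L_\pi\|\le2\delta_0.
\end{gathered}
\end{equation}
By Proposition \ref{stabB}, the distance from the mean of $P^*$ to $m_1$ is at most
$$C\sigma_1\Big(\delta+\eta^{3/4}\delta_0^{1/4}+\min\big\{\eps^{3/4}\delta_0^{1/4},\ \eps^{2/3}\delta^{1/3}\big\}\Big)\le C\sigma_1\varphi_n.$$
The same bound holds in the second sample, which ends the proof.
\end{pf}

\section{Lower bounds}\label{four}

Each lower bound compares one null model with one alternative. In both models the second sample has exact weights, and its components are those of the first sample under the null. Let $f_i$ and $\tilde f_i$ be the densities of $X_i$ under the null and under the alternative. If
\begin{equation}\label{chi}
\chi^2:=\sum_{i=1}^n\int\frac{(\tilde f_i-f_i)^2}{f_i}\le(1-2r)^2,
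\end{equation}
then by Pinsker's inequality the total variation distance between the two models is less than $1-2r$. No test then has both errors at most $r$. So $\rho^*$ is at least the value of $|m_1-m'_1|/(\sigma_1+\sigma'_1)$ under the alternative. Below, $\zeta>0$ is a small constant, chosen last so that (\ref{chi}) holds.

\subsection{Any number of components}

\begin{thm}\label{lowK}
Under (\ref{cond}), for all matrices $\Omega_X,\Omega_Y$ and every $D\in[0,1]$,
$$\rho^*(\mathcal A)\ge c\,\Lambda^{-1/2}(n^{-1/2}+\eta),\qquad\rho^*(\mathcal G(D))\ge c\,\Lambda^{-1/2}\psi_n(D).$$
\end{thm}

\begin{rem}
Theorems \ref{upK} and \ref{lowK} match whenever $\Lambda/\lambda$ is bounded. This covers all weights with $\lambda$ bounded away from zero, and the rare-label example. The test $\Delta_f$ is then rate-optimal on $\mathcal A$ and on every $\mathcal G(D)$ at once. The laws used for $\mathcal A$ have densities and uniformly bounded fourth moments, so the first bound also holds under the moment assumption of \cite{AP}.
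\end{rem}

\begin{pf}
By symmetry, assume that the first sample attains $\Lambda$. Under the null we take $P_1=\N(0,1)$. Under the alternative, $P_1$ is replaced by a Gaussian law $\tilde P_1$.

\medskip\noindent{\it Step 1: the term $(n\Lambda)^{-1/2}$.} Use exact weights, $\tilde P_1=\N(\zeta(n\Lambda)^{-1/2},1)$ and $P_k=\N(3,1)$ for $k\ge2$. Both models are in $\mathcal G(1)$. By convexity of $y\mapsto1/y$, the $i$-th term of $\chi^2$ is at most $C\omega_1(i)^2\zeta^2/(n\Lambda)$. Thus $\chi^2\le C\zeta^2$ and $\rho^*(\mathcal G(1))\ge c(n\Lambda)^{-1/2}$.

\medskip\noindent{\it Step 2: arbitrary nuisance components.} Suppose $\eta>0$. Let $\tau=\eta/(2\sqrt\Lambda)$ and $\tilde P_1=\N(\tau,1+\tau)$. Then
$$\frac{d\tilde P_1}{dP_1}(y)=\frac1{\sqrt{1+\tau}}\exp\Big(\frac{\tau(y+1)^2}{2(1+\tau)}-\frac\tau2\Big)\ge1-\tau.$$
So $Q=(\tilde P_1-(1-\tau)P_1)/\tau$ is a probability law, and its fourth moment is bounded uniformly in $\tau$. Let all the nuisance components equal $Q$. Under the alternative use exact weights. Under the null move a fraction $\tau$ of each $\omega_1(i)$ to label $2$, which (\ref{err}) allows. The two models give the same law to the data. With Step 1, this proves the bound on $\mathcal A$.

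\medskip\noindent{\it Step 3: Gaussian nuisance components.} Let $h=\max(D,h_*)$, with $h_*$ as in (\ref{hstar}). By Step 1 we may assume that $h$ is below a small constant. In particular $\eta\sqrt n\ge1$, so that
$$\tau:=\zeta(n\Lambda)^{-1/2}h^{-2K}\le2\zeta\eta/\sqrt\Lambda.$$
For small $\zeta$, Lemma \ref{match} applies to this $\tau$. It provides pairs $\theta_k=(u_k,v_k)$ and numbers $b_k$. For a constant $L$ and $\ell=Lh$, put
$$\tilde P_1=\N(\tau\ell u_0,\,1+\tau\ell^2v_0),\qquad P_k=\N(\ell u_k,\,1+\ell^2v_k)\quad(k\ge2).$$
The $\theta_k$ are bounded and bounded away from zero. We can therefore fix $L$ so that, for all small $\tau$ and $h$, condition (\ref{sep}) holds for both $P_1$ and $\tilde P_1$. Consider
$$\nu=\tilde P_1-P_1-\tau\sum_{k\ge2}b_k(P_k-P_1).$$
In the notation of the appendix, with $J=K+1$, its generating function is $\tau\Psi(\ell t)$. By Lemma \ref{match}, $N_1(\nu)\le C\tau h^{2K}$.

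We now absorb the $b_k$ into the weights. Let $b_k^\pm$ be their positive and negative parts, $Z=1+\tau\sum_kb_k^-$, and
$$\tilde R=\frac1Z\Big(\tilde P_1+\tau\sum_{k\ge2}b_k^-P_k\Big),\qquad R=\frac1Z\Big(\big(Z-\tau\sum_{k\ge2}b_k^+\big)P_1+\tau\sum_{k\ge2}b_k^+P_k\Big).$$
These are convex combinations for small $\tau$, and $\tilde R-R=\nu/Z$. Under the null let $X_i$ have law $\omega_1(i)R+\sum_{k\ge2}\omega_k(i)P_k$. Under the alternative replace $R$ by $\tilde R$. In both cases $|w(i)-\omega(i)|_1\le C\tau\omega_1(i)$, so (\ref{err}) holds for small $\zeta$. Lemma \ref{L2} gives
$$\chi^2\le Cn\Lambda\tau^2h^{4K}=C\zeta^2.$$
The means differ by $\tau\ell|u_0|\ge c\zeta(n\Lambda)^{-1/2}h^{1-2K}$, and the variances are at most $2$. By (\ref{hstar}) this is the claimed bound.
\end{pf}

\subsection{Balanced weights}

\begin{thm}\label{lowB}
For all balanced weights satisfying (\ref{cond}),
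$$c\,\varphi_n\le\rho^*(\mathcal G)\le C\varphi_n.$$
\end{thm}

\begin{rem}
When $\eta=0$, balanced weights and the rare-label example both have rate $(n\lambda)^{-1/2}$. When $\eta\sqrt n\ge\lambda^{-6}$ and (\ref{cond}) holds, their rates are $\eta^{3/4}n^{-1/8}$ and $\lambda^{-1/2}\eta^{3/4}n^{-1/8}$. So with inexact weights the smallest eigenvalue no longer summarizes the effect of the design.
\end{rem}

\begin{pf}
The upper bound is Theorem \ref{upB}. Theorem \ref{lowK} gives $\rho^*(\mathcal G)\ge cn^{-1/2}x^{3/4}$. For the two other terms, assume by symmetry that the first sample attains $\lambda$, so that $\sum_i\xi_i^2=n\lambda/2$.

We use the familiar pair $\N(\pm d,1-d^2)$; see for instance \cite{R1}. With weights $\frac12\pm\xi$, this mixture has generating function $U(dt)+2\xi V(dt)$, where
$$U(y)=e^{-y^2/2}\cosh y=1+O(y^4),\qquad V(y)=e^{-y^2/2}\sinh y=y+O(y^3).$$
We bound $\chi^2$ by Lemma \ref{L2} with $J=4$.

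First compare $d$ with $-d$, using exact weights. For the $i$-th observation, the difference of the two laws has $N_1\le C|\xi_i|d$. Thus $\chi^2\le Cn\lambda d^2$, and $d=\zeta(n\lambda)^{-1/2}$ gives $\rho^*(\mathcal G)\ge c(n\lambda)^{-1/2}$. This is enough when $x\le1$.

For $x>1$ let $\tau=\eps/2$, and compare $(d,\xi_i)$ with $((1+\tau)d,\,\xi_i/(1+\tau))$. The new weights lie in $[0,1]$ and satisfy (\ref{err}). The constant term of $U$ and the linear term of $V$ cancel in the difference, so $N_1\le C\eps(d^4+|\xi_i|d^3)$. Hence
$$\chi^2\le Cn\eps^2(d^8+\lambda d^6)=Cx^2(\lambda^{-1}d^8+d^6).$$
Condition (\ref{chi}) holds for $d=\zeta\min\{\lambda^{1/8}x^{-1/4},x^{-1/3}\}\le\zeta$. The means differ by
$$\tau d=\tfrac12\zeta n^{-1/2}\min\{\lambda^{-3/8}x^{3/4},\ \lambda^{-1/2}x^{2/3}\},$$
which is the remaining term of $\varphi_n$.
\end{pf}

\section{Conclusion}\label{five}

Under (\ref{cond}) and for $\lambda$ bounded away from zero, the Oracle rate $n^{-1/2}$ can be kept over all Gaussian components exactly when $\eta=O(n^{-1/2})$. Beyond that point the loss is of smaller order than $\eta$, provided that the nuisance components are Gaussian too. For balanced weights, errors are harmless up to the larger size $\lambda^{-1/6}n^{-1/2}$, and Table \ref{tab} gives their cost afterwards.

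Some questions remain. For weights that are not balanced and have $\Lambda\gg\lambda$, our bounds differ by a factor $\sqrt{\Lambda/\lambda}$. The thresholds of the tests are explicit but conservative, and the constants in the separation rates come from compactness arguments. We make no claim about power at moderate sample sizes.

\section{Appendix}

\begin{lem}\label{dev}
Let $X_1,\dots,X_n$ be independent and let $\hat P(U)=\frac1n\sum_ia_i{\bf 1}\{X_i\in U\}$, where $\frac1n\sum_ia_i^2\le A^2$ and $A>0$. Then, for $t>0$,
$$\mathbb P\big(\|\hat P-\mathbb E\hat P\|\ge(4+t)A/\sqrt n\big)\le e^{-2t^2}.$$
\end{lem}

\begin{pf}
Symmetrize with random signs, condition on the sample and order it. Doob's inequality for the partial sums gives $\mathbb E\|\hat P-\mathbb E\hat P\|\le4A/\sqrt n$. Changing $X_i$ changes the norm by at most $|a_i|/n$, so McDiarmid's inequality gives the result.
\end{pf}

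\noindent\underline{Notations}: For $\theta=(u,v)\in\mathbb R^2$ put
$$q_\theta(t)=ut+vt^2/2,\qquad[\theta]=\max(|u|,|v|^{1/2}),$$
and let $G_\theta=\N(u,1+v)$ when $v>-1$. The function $[\theta-\theta']$ is a distance. Letting $t\to+\infty$ shows that
\begin{equation}\label{indep}
\hbox{the functions $e^{q_\theta}$ are linearly independent over the polynomials.}
\end{equation}
Fix $J\ge2$ and $s=2J-2$. In Lemmas \ref{dom}--\ref{loc} the constants depend only on $J$, unless stated otherwise. For an entire function $E$ and $h>0$ put
$$\mu_j(E)=E^{(j)}(0),\qquad N_h(E)=\max_{0\le j\le s}h^{s-j}|\mu_j(E)|.$$
Note that $N_h$ is nondecreasing in $h$.

The {\it generating function} of $\nu=\sum_{k=1}^Jg_kG_{\theta_k}$, with real $g_k$, is
$$E(t)=\int e^{ty-t^2/2}\,d\nu(y)=\sum_kg_ke^{q_{\theta_k}(t)}.$$
We write $\mu_j(\nu)$ and $N_h(\nu)$ for $\mu_j(E)$ and $N_h(E)$. Thus $\mu_j(\nu)=\int H_j\,d\nu$, where $H_j$ is the $j$-th monic Hermite polynomial. The sum restricted to a set $I$ of indices is denoted by $\nu_I$ or $E_I$.

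The quantity $N_1(\nu)$ is comparable to $\max_{j\le s}|\int y^jd\nu|$. Therefore
\begin{equation}\label{aff}
\begin{gathered}
\hbox{if $[\theta]\le\frac12$, the affine map that standardizes $G_\theta$}\\
\hbox{changes $N_1(\nu)$ by at most a constant factor.}
\end{gathered}
\end{equation}
We use the following result of Kalai, Moitra and Valiant \cite{KMV}: {\it a nonzero linear combination of $J$ univariate Gaussian densities with distinct variances has at most $2J-2$ real zeros.}

\begin{lem}\label{dom}
Let $h>0$ and $E=\sum_{k=1}^Jg_ke^{q_{\theta_k}}$, with real $g_k$ and all $[\theta_k]\le h$. Then, for every $j\ge0$,
$$|\mu_j(E)|\le C^{j+1}\sqrt{j!}\;h^{j-s}N_h(E).$$
\end{lem}

\begin{pf}
Replacing $E(t)$ by $E(t/h)$, we may take $h=1$.

We first allow the $g_k$ to be polynomials of degree at most $p$, with $[\theta_k]\le R$. We claim that there are $j_0\ge s$ and $C$, depending only on $(J,p,R)$, such that
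\begin{equation}\label{growth}
|E(t)|\le Ce^{C|t|^2}\max_{j\le j_0}|\mu_j(E)|\qquad(t\in\mathbb C).
\end{equation}
We use induction on the number of terms, starting from the empty sum. Put $F=e^{-q_{\theta_J}}E$. Then $F^{(p+1)}$ is a sum of the same kind with parameters $(J-1,2p+1,2R)$. By Leibniz's rule, the derivatives of $F$ at $0$ up to a fixed order are bounded by a constant times those of $E$ up to that order. The induction hypothesis and Taylor's formula then bound $F$, which proves (\ref{growth}).

Return to constant $g_k$ and $R=1$. Cauchy's estimate on the circle of radius $\sqrt j$ gives
\begin{equation}\label{cauchy}
|\mu_j(E)|\le C^{j+1}\sqrt{j!}\,\max_{i\le j_0}|\mu_i(E)|.
\end{equation}
It remains to show that $\max_{i\le j_0}|\mu_i(E)|\le CN_1(E)$. By continuity we may assume that the $v_k$ are distinct. Suppose that along some sequence this maximum equals $1$ while $N_1(E)\to0$.

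Let $f$ be the density of $\sum_kg_k\N(u_k,2+v_k)$, whose Laplace transform is $e^{t^2}E(t)$. By (\ref{cauchy}) each moment of $f$ stays bounded. So along a subsequence $\int Pf$ converges, for every polynomial $P$, to a limit $\mathcal L(P)$. The functional $\mathcal L$ is nonzero and vanishes on the polynomials of degree at most $s$.

Since $f$ has at most $s$ zeros, there is a polynomial of degree at most $s$, with coefficient vector of norm $1$, whose product with $f$ is nonnegative. Along a subsequence it converges to some $S\ne0$. Then $\mathcal L(SP^2)\ge0$ for all $P$, and $\mathcal L(S)=0$. By the Cauchy--Schwarz inequality, $\mathcal L(SP)^2\le\mathcal L(S)\mathcal L(SP^2)=0$. Euclidean division by $S$ now gives $\mathcal L=0$, a contradiction.
\end{pf}

\begin{lem}\label{L2}
There is $h_0\in(0,\frac12]$ with the following property. Let $\nu=\sum_{k=1}^Jg_kG_{\theta_k}$ have density $f$, with all $[\theta_k]\le h\le h_0$, and let $\phi$ be the standard Gaussian density. Then
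$$\Big\|f-\phi\sum_{j\le s}\frac{\mu_j(\nu)}{j!}H_j\Big\|_{L^1}\le ChN_1(\nu).$$
Moreover, if $p$ is the density of a finite mixture of laws $G_\theta$ with $[\theta]\le h_0$, then $\int f^2/p\le CN_1(\nu)^2$. In particular $\|\nu\|\le CN_1(\nu)$.
\end{lem}

\begin{pf}
The variances are less than $2$, so $f/\phi\in L^2(\phi)$ and $\int f^2/\phi=\sum_j\mu_j(\nu)^2/j!$. For $h$ below a small constant, Lemma \ref{dom} bounds the sum over $j>s$ by $Ch^2N_1(\nu)^2$. This gives the first claim by the Cauchy--Schwarz inequality, and the second one for $p=\phi$.

If $p$ is the density of a single $G_\theta$, standardize it. The new parameters have size at most $4h_0$, so for small $h_0$ the previous case and (\ref{aff}) apply. Mixtures follow by convexity of $y\mapsto1/y$.
\end{pf}

In the next two lemmas the Gaussian laws are not confined to a bounded set of parameters.

\begin{lem}\label{split}
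Let $\nu=\sum_{k=1}^Jg_kG_{\theta_k}$ and $\gamma>0$. Let $I$ be a set of indices such that $[\theta_k]\le\frac12$ for $k\in I$, and $[\theta_k-\theta_l]\ge\gamma$ for $k\in I$, $l\notin I$. Then $N_1(\nu_I)\le C_\gamma\|\nu\|$, where $C_\gamma$ depends only on $J$ and $\gamma$.
\end{lem}

\begin{pf}
Otherwise there is a sequence, with $I$ fixed, along which $N_1(\nu_I)>0$ and $\|\nu\|/N_1(\nu_I)\to0$. We pass to subsequences freely. With $\sigma_k^2=1+v_k$, we may assume that all the ratios $(u_l-u_k)/\sigma_k$ and $\sigma_l/\sigma_k$ converge in the extended real line. Say that $k\sim l$ if these limits are $0$ and $1$. This is an equivalence relation, and by assumption $I$ is a union of classes.

For each class $S$, let $T_S$ be the increasing affine map that standardizes one chosen member. Let $\tilde\nu_S$ be the image of $\nu_S$ under $T_S$. Its parameters tend to $0$. By (\ref{aff}), $N_1(\nu_I)\le C\max_SN_1(\tilde\nu_S)$. Multiply $\nu$ by a scalar so that this maximum is $1$. Then $\|\nu\|\to0$. By Lemma \ref{L2} we may assume that the density of each $\tilde\nu_S$ converges in $L^1$ to $p_S\phi$, where $p_S$ is a polynomial, and that $p_{S_0}\ne0$ for some class $S_0$.

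Write $T_{S_0}T_S^{-1}(y)=\alpha_S+\beta_Sy$. Let $\omega$ be a $C^1$ function with compact support. Integration by parts gives $|\int\omega\circ T_{S_0}\,d\nu|\le\|\omega'\|_{L^1}\|\nu\|\to0$. Hence
$$\sum_S\int\omega(\alpha_S+\beta_Sy)\,p_S(y)\phi(y)\,dy\to0.$$
A term with $\beta_S\to\infty$ is $O(1/\beta_S)$. A term with $\beta_S$ bounded and $|\alpha_S|\to\infty$ tends to $0$ by dominated convergence. Each other term tends to the integral of $\omega$ against a point mass if $\beta_S\to0$, and otherwise against a polynomial times a Gaussian density.

The sum of these limit measures is zero, so its absolutely continuous part is zero. Different classes give different Gaussian densities, and $S_0$ gives $p_{S_0}\phi\ne0$. This contradicts (\ref{indep}).
\end{pf}

\begin{lem}\label{loc}
Let $\nu=\sum_{k=1}^Jg_kG_{\theta_k}$ with $\theta_1=0$, and let $h\in(0,1]$. There is a set $I$ containing $1$ such that $[\theta_k]<h$ for all $k\in I$, and $N_h(\nu_I)\le C\|\nu\|$.
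\end{lem}

\begin{pf}
Put $\gamma=1/(2J)$. Let $S$ be a set of indices containing $1$, and let $R>0$. One of the $J$ intervals $((j-1)\gamma R,j\gamma R]$, $1\le j\le J$, contains no $[\theta_k]$ with $k\in S$. Let $S(R)$ be the set of the $k\in S$ for which $[\theta_k]$ lies to the left of that interval. Then $1\in S(R)$, we have $[\theta_k]<R/2$ on $S(R)$, and the parameters of $S(R)$ are at distance at least $\gamma R$ from the other parameters of $S$.

If all $[\theta_k]$, $k\in S$, are at most $R$, then
\begin{equation}\label{peel}
N_R(\nu_{S(R)})\le CN_R(\nu_S).
\end{equation}
Indeed, $E_S(h_0t/R)$ is the generating function of a measure whose parameters have size at most $h_0$, with a gap $\gamma h_0$. Lemmas \ref{split} and \ref{L2}, applied to this measure, give (\ref{peel}).

Start with $R_0=1$ and $I_0=\{1,\dots,J\}(1)$. Lemma \ref{split} gives $N_{R_0}(\nu_{I_0})\le C\|\nu\|$. Given $I_j$, let $R_{j+1}=\max_{k\in I_j}[\theta_k]\le R_j$. If $R_{j+1}<h$, stop and take $I=I_j$. Otherwise put $I_{j+1}=I_j(R_{j+1})$, which is a proper subset of $I_j$. By (\ref{peel}) and monotonicity,
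$$N_{R_{j+1}}(\nu_{I_{j+1}})\le CN_{R_j}(\nu_{I_j}).$$
The process stops in fewer than $J$ steps. At the last step $R_j\ge h$, so $N_h(\nu_I)\le N_{R_j}(\nu_{I_j})\le C\|\nu\|$.
\end{pf}

The next lemma builds the least favourable components of Theorem \ref{lowK}. Each additional component is much wider than the previous ones and cancels two more moments.

\begin{lem}\label{match}
For each $K\ge2$ there are $\tau_0,c,C>0$ with the following property. For every $\tau\in(0,\tau_0]$ there are pairs $\theta_k=(u_k,v_k)$, $k\in\{0,2,\dots,K\}$, and real numbers $b_2,\dots,b_K$, with $c\le[\theta_k]\le C$, $|u_0|\ge c$ and $|b_k|\le C$, such that
$$\Psi(t)=\frac{e^{\tau q_{\theta_0}(t)}-1}{\tau}-\sum_{k=2}^Kb_k\big(e^{q_{\theta_k}(t)}-1\big)$$
satisfies $\mu_j(\Psi)=0$ for $j<2K$ and $|\mu_{2K}(\Psi)|\le C$.
\end{lem}

\begin{pf}
We have $\mu_0(\Psi)=0$, and each $\mu_j(\Psi)$ is a polynomial in $\tau$ and the parameters. At $\tau=0$ the first term of $\Psi$ is read as $q_{\theta_0}$. By the implicit function theorem, it is enough to solve $\mu_1=\dots=\mu_{2K-1}=0$ at $\tau=0$, with $u_0\ne0$, all $\theta_k\ne0$ and a Jacobian of rank $2K-1$ in the parameters. We do this by induction on $K$.

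For $K=2$ the equations are
$$u_0-b_2u_2=0,\qquad v_0-b_2(u_2^2+v_2)=0,\qquad b_2(u_2^3+3u_2v_2)=0.$$
A solution is $b_2=1$, $\theta_2=(1,-\frac13)$, $\theta_0=(1,\frac23)$. The Jacobian in $(u_0,v_0,v_2)$ is invertible there.

Take such a solution for $K$. We claim that $\mu_{2K}(\Psi)\ne0$. Keep its parameters fixed, apply Lemma \ref{dom} with $J=K+1$ for $\tau>0$, and let $\tau\to0$. This shows that $\mu_{2K}(\Psi)=0$ would force $\Psi\equiv0$. That is impossible by (\ref{indep}), since $q_{\theta_0}$ is not constant and $\theta_k\ne0$.

Now subtract from $\Psi$ a new term $\beta z^K(e^{q_\theta}-1)$ with $\theta=(u,1/z)$. Since
$$\mu_j(e^{q_\theta})=\sum_{i\le j/2}\frac{j!}{(j-2i)!\,i!\,2^i}\,u^{j-2i}z^{-i},$$
the new equations of orders $1,\dots,2K+1$ are polynomial in $z$. At $z=0$ they read
\begin{gather*}
\mu_j(\Psi)=0\quad(j<2K),\\
\mu_{2K}(\Psi)=(2K-1)!!\,\beta,\qquad\mu_{2K+1}(\Psi)=(2K+1)!!\,\beta u.
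\end{gather*}
The old solution extends to a solution of this system with $\beta\ne0$. The Jacobian in the old parameters and $(\beta,u)$ is block triangular, of rank $2K+1$. By the implicit function theorem there is a nearby solution, with the same rank, for a small fixed $z>0$. Taking $\theta_{K+1}=(u,1/z)$ and $b_{K+1}=\beta z^K$ completes the induction.
\end{pf}

\begin{prop}\label{stab}
There are $c_1,C>0$, depending only on $K$, with the following property. Let $P_k=\N(m_k,\sigma_k^2)$, $1\le k\le K$, satisfy (\ref{sep}). Suppose that
$$|g-e_1|_1\le\eps\le\tfrac12,\qquad\Big\|\N(m,\sigma^2)-\sum_kg_kP_k\Big\|\le\delta.$$
Then, for every $h\in(0,1]$ such that $\delta\le c_1h^{2K}$,
$$|m-m_1|\le\sigma_1\big(C\delta h^{1-2K}+\eps h\,{\bf 1}\{h>D\}\big).$$
\end{prop}

\begin{pf}
By affine invariance take $P_1=\N(0,1)$. Apply Lemma \ref{loc} to $\nu=\N(m,\sigma^2)-\sum_kg_kP_k$, with $J=K+1$ and with the index $K+1$ given to $\N(m,\sigma^2)$. Here $s=2K$, so
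$$|\mu_0(\nu_I)|\le C\delta h^{-2K},\qquad|\mu_1(\nu_I)|\le C\delta h^{1-2K}.$$
If $K+1\notin I$, then $|\mu_0(\nu_I)|=|\sum_{k\in I}g_k|\ge\frac12$, which is impossible for small $c_1$. Hence $K+1\in I$, and
$$\mu_1(\nu_I)=m-\sum_{k\in I,\ 2\le k\le K}g_km_k.$$
The last sum is at most $\eps h$ in absolute value, and it is empty when $h\le D$.
\end{pf}

\begin{prop}\label{stabB}
There are absolute constants $c,C>0$ with the following property. Let $0<\lambda\le1$, $0<\delta\le c$, $0\le\eps\le c$, $\delta_0=\delta\sqrt\lambda$ and $\eta=\eps\sqrt\lambda$. Let $P_1=\N(m_1,\sigma_1^2)$, $P_2$, $P^*$ and $Q^*$ be Gaussian, and put $L_w=wP_1+(1-w)P_2$. Suppose that (\ref{three-ineq}) holds with
$$|\alpha|,|\beta|\le2\eps,\qquad|\pi-\tfrac12|,\ |\pi^*-\tfrac12|\le\eta,\qquad\pi=\pi^*(1+\alpha)-(1-\pi^*)\beta.$$
Then the mean $m^*$ of $P^*$ satisfies
$$\frac{|m^*-m_1|}{\sigma_1}\le C\Big(\delta+\eta^{3/4}\delta_0^{1/4}+\min\big\{\eps^{3/4}\delta_0^{1/4},\ \eps^{2/3}\delta^{1/3}\big\}\Big).$$
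\end{prop}

\begin{pf}
{\it Step 1: reduction to cumulants.} Take $P_1=\N(0,1)$, write $P_2=\N(-d,1-v)$, and put $h=\max(|d|,|v|^{1/2})$. If $h\ge\frac18$, Proposition \ref{stab} at scale $\frac18$, with $D=\frac18$, gives $|m^*|\le C\delta$. So assume $h<\frac18$.

Both $\|P^*-P_1\|$ and $\|Q^*-P_2\|$ are at most $4\delta+2\eps$. For small $c$, all four laws therefore have parameters of size at most $\frac14$. Apply Lemma \ref{split} with $J=4$ and $I$ the set of all indices. It shows that in each of the three pairs in (\ref{three-ineq}), the first four moments differ by $O(\delta)$, $O(\delta)$ and $O(\delta_0)$ respectively. The same holds for the first four cumulants, since these measures have mass $1$ and bounded moments.

For real $w$, the cumulant generating function of $L_w$ is that of $P_2$ plus $\log(1-w+we^{dt+vt^2/2})$. So $L_w$ has mean $(w-1)d$, variance $1+(w-1)v+w(1-w)d^2$, and third and fourth cumulants
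\begin{align*}
k_3(w)&=w(1-w)\,d\,\big(3v+(1-2w)d^2\big),\\
k_4(w)&=w(1-w)\big(3v^2+6(1-2w)d^2v+(1-6w(1-w))d^4\big).
\end{align*}
Let $d^*$ and $v^*$ be the differences of the means and of the variances of $P^*$ and $Q^*$. Since these two laws are Gaussian, we obtain
\begin{gather}
m^*=\alpha d+O(\delta),\qquad d^*=(1+\alpha+\beta)d+O(\delta),\qquad v^*=O(h^2+\delta),\label{low}\\
k_3(1+\alpha)=O(\delta),\qquad k_3(-\beta)=O(\delta).\label{third}
\end{gather}
In particular
\begin{equation}\label{b1}
|m^*|\le C(\delta+\eps h).
\end{equation}
By (\ref{low}) we may assume that $|d|$ exceeds a large constant times $\delta$. Then $h\ge\delta$, and $d^*$ has the sign of $d$. Finally, $\pi-\pi^*=\frac12(\alpha-\beta)+(\pi^*-\frac12)(\alpha+\beta)$ gives
\begin{equation}\label{ab}
|\alpha-\beta|\le6\eta.
\end{equation}

\noindent{\it Step 2: we show that}
\begin{equation}\label{b2}
|m^*|\le C\big(\delta h^{-2}+\min\{\eta h,\ \delta_0h^{-3}\}\big).
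\end{equation}
If $v\notin[d^2/4,d^2/2]$, then $|3v-d^2|\ge h^2/4$. For small $\alpha$ this gives $|3v-(1+2\alpha)d^2|\ge h^2/8$. The first bound in (\ref{third}) then yields $|\alpha d|\le C\delta h^{-2}$, and (\ref{b2}) follows.

Suppose now that $v\in[d^2/4,d^2/2]$, so that $h=|d|$. The second bound in (\ref{third}) and then (\ref{ab}) give
\begin{equation}\label{beta}
|\beta|\le C\delta h^{-3},\qquad|\alpha|\le6\eta+C\delta h^{-3}.
\end{equation}
Let $\bar P$ and $\bar Q$ be the Gaussian laws with the means and variances of $L_{1+\alpha}$ and $L_{-\beta}$. Put $\bar L=\pi^*\bar P+(1-\pi^*)\bar Q$. Since $L_\pi=\pi^*L_{1+\alpha}+(1-\pi^*)L_{-\beta}$, the laws $L_\pi$ and $\bar L$ have the same mean and variance. About this mean, the fourth moment of $L_w$ exceeds that of the matching Gaussian law by $k_4(w)+4(w-\pi)d\,k_3(w)$. By (\ref{third}), the fourth cumulants of $L_\pi$ and $\bar L$ therefore differ by
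$$\pi^*k_4(1+\alpha)+(1-\pi^*)k_4(-\beta)+O(h\delta).$$

The fourth cumulants of $\bar L$ and of $\pi^*P^*+(1-\pi^*)Q^*$ are given by the formula for $k_4(\pi^*)$ at two values of $(d,v)$. These values have coordinates $O(h)$ and differ by $O(\delta)$. The formula has no linear term, so the two cumulants differ by $O(h\delta)$. With the last comparison of Step 1, we conclude that
$$|\pi^*k_4(1+\alpha)+(1-\pi^*)k_4(-\beta)|\le C(\delta_0+h\delta).$$
By (\ref{beta}), $|k_4(-\beta)|\le C|\beta|h^4\le Ch\delta$. On the present range of $v$ we have $3v^2-6d^2v+d^4\le-\frac5{16}d^4$, so $|k_4(1+\alpha)|\ge|\alpha|h^4/4$ for small $\alpha$. Hence $|\alpha|\le C(\delta_0h^{-4}+\delta h^{-3})$. Together with (\ref{beta}) and (\ref{low}), this proves (\ref{b2}).

Now $\min\{\eps h,\delta h^{-2}\}\le\eps^{2/3}\delta^{1/3}$ and $\min\{\eta h,\delta_0h^{-3}\}\le\eta^{3/4}\delta_0^{1/4}$. So (\ref{b1}) and (\ref{b2}) give
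\begin{equation}\label{A}
|m^*|\le C\big(\delta+\eta^{3/4}\delta_0^{1/4}+\eps^{2/3}\delta^{1/3}\big).
\end{equation}

\noindent{\it Step 3: use of the average law.} Put $\bar h=\max(h,|d^*|,|v^*|^{1/2})\le1$. By (\ref{low}), $\bar h\le C(h+\sqrt\delta)$. We have
$$k_3(\pi)=\tfrac34dv+O(\eta h^3),\qquad k_4(\pi)=\tfrac18(6v^2-d^4)+O(\eta h^4),$$
and similar expansions hold for $\pi^*P^*+(1-\pi^*)Q^*$. Let $a,a^*,b,b^*$ be the absolute values of $d,d^*,v,v^*$. Comparing cumulants gives
\begin{align*}
e_3&:=ab-a^*b^*=O(\delta_0+\eta\bar h^3),\\
e_4&:=(6b^2-a^4)-(6b^{*2}-a^{*4})=O(\delta_0+\eta\bar h^4).
\end{align*}
Eliminating $b-b^*$ leads to the identity
$$\big(6(b+b^*)^2+(a+a^*)^2(a^2+a^{*2})\big)(a-a^*)=12(b+b^*)e_3-(a+a^*)e_4.$$
The first factor is at least $\bar h^4$. Since $d$ and $d^*$ have the same sign,
$$|d-d^*|\le C(\delta_0\bar h^{-3}+\eta\bar h).$$
Write $2\alpha d=(\alpha+\beta)d+(\alpha-\beta)d$ and use (\ref{low}) and (\ref{ab}). This gives
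$$|m^*|\le C\max\big\{\delta,\ \eta\sqrt\delta,\ \delta_0h^{-3},\ \eta h\big\}.$$
If the third term is the largest, combine it with (\ref{b1}) to get $|m^*|\le C(\delta+\eps^{3/4}\delta_0^{1/4})$. If the fourth is the largest, combine it with $|m^*|\le C\delta h^{-3}$, which follows from (\ref{b2}), to get $|m^*|\le C\eta^{3/4}\delta^{1/4}$. Since $\eta\sqrt\delta\le\eta^{3/4}\delta^{1/4}\le\eps^{3/4}\delta_0^{1/4}$, in all cases
$$|m^*|\le C\big(\delta+\eps^{3/4}\delta_0^{1/4}\big).$$
This bound and (\ref{A}) prove the proposition.
\end{pf}

\end{document}
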